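# The worst case of adaptive discretization for continuous set covering problems

Claude

*Autonomous unpublished manuscript*

### With the exponent 7/4 for two covering objects in the plane

**Abstract** We study how many discretization points are needed to cover the cube $[0,1]^m$ by $N$ adjustable objects up to a constraint violation $\delta$. The functions describing the objects are assumed to have bounded first and second derivatives in the index variable. With $r=\min\{N-1,m\}$, the optimal worst-case order is $\delta^{-(m+r)/2}$. The algorithm of Krieg, Seidel, Schwientek and Küfer adds a most violated point in each iteration. We analyze it without smoothing and with smoothing errors $O(k^{-3})$ in iteration $k$. It can need on the order of $\delta^{-m+(m-r)/(2r+2)}$ iterations, even if all subproblems are solved globally, and it misses the optimal order by a power of $\delta$ exactly when $2\le N\le m$. For two objects we prove that its exponent is $(3m+1)/4$. In the plane this is $7/4$, while the optimum is $3/2$. One small linear program per iteration restores the optimal order. For $3\le N\le m$, the exact exponent of the original algorithm remains open.

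**Keywords** Semi-infinite programming · Continuous set covering · Adaptive discretization · Lower bounds · Incidence geometry

## 1 Introduction

A continuous set covering problem (CSCP) asks for the cheapest way to adjust $N$ objects so that their union contains a given compact set $Y\subset\mathbb R^m$. The objects are compact sets
$$P_i(x)=\{y\in\mathbb R^m \mid g_{ij}(x,y)\le0,\ j=1,\dots,p_i\},$$
the parameter $x$ ranges over a compact set $X\subset\mathbb R^n$, and the cost $f$ is continuous. Krieg et al. (2022) introduced this class and wrote it as the semi-infinite program (SIP)
$$\min_{x\in X}f(x)\quad\text{s.t.}\quad g(x,y):=\min_{1\le i\le N}\max_{1\le j\le p_i}g_{ij}(x,y)\le0\quad\forall y\in Y.\tag{1}$$
Their algorithm combines entropic smoothing of $g$ with the method of Blankenship and Falk (1976). It replaces $Y$ by a finite set and repeatedly adds a point at which the current solution violates the constraint most.

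How many iterations does it take to reduce the violation to $\delta$? At the end of their Sect. 3.2, Krieg et al. bound this number by the size of a grid with mesh proportional to $\delta$, which is $O(\delta^{-m})$. In their Example 1 the bound is 131,769, and eight iterations are observed. We ask how far this bound can be improved, for their algorithm and for any other choice of points.

We take $Y$ to be a cube, assume bounded first and second derivatives of the $g_{ij}$ in $y$, and let the smoothing error in iteration $k$ be $O(k^{-3})$. Put
$$r:=\min\{N-1,m\},\qquad \alpha:=\frac{m+r}{2},\qquad \beta:=m-\frac{m-r}{2(r+1)}.\tag{2}$$
We prove three results. The lower bounds refer to globally solved subproblems.

1. The optimal worst-case number of points has order $\delta^{-\alpha}$. A fixed set attains it, and so does a small modification of the algorithm (Theorem 1).
2. The original algorithm can need on the order of $\delta^{-\beta}$ iterations (Theorem 2).
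3. The exponent $\beta$ is sharp for $N=1$, $N=2$ and $N\ge m+1$ (Theorem 3).

Since $\beta-\alpha=r(m-r)/(2r+2)$, adding the most violated point is polynomially worse than a discretization fixed in advance exactly when $2\le N\le m$. In the plane, all exponents are determined:

| $m=2$ | $N=1$ | $N=2$ | $N\ge3$ |
|---|---|---|---|
| Bound of Krieg et al. | $2$ | $2$ | $2$ |
| Worst case of their algorithm | $1$ | $7/4$ | $2$ |
| Best choice of points | $1$ | $3/2$ | $2$ |

The case $N=2$ also occurs outside covering. It is the form taken by the disjunctive relaxation of a generalized SIP with one lower level constraint, see Mitsos and Tsoukalas (2015).

For smooth constraints, Still (2001) showed that suitable grids have an error quadratic in the mesh size. The exponent $m/2$ for $N=1$ is essentially his. Iteration bounds for adaptive methods that rest on Lipschitz constants are given by Mutapcic and Boyd (2009) and Turan et al. (2023). The latter authors also propose alternatives to the most violated point. Seidel and Küfer (2020) accelerate local convergence for regular smooth problems. We are not aware of earlier bounds whose exponent depends on the number of objects, or of a polynomial gap between the Blankenship–Falk rule and a fixed discretization.

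The exponent $7/4$ comes from incidence geometry. Two objects leave a hole of width $\delta$ and length $\sqrt\delta$, and each new hole must avoid all earlier points. After rescaling, one obtains lines through given points of the unit square, each at distance at least $\varepsilon\approx\sqrt\delta$ from the *earlier* points. If each line must avoid *all other* points, Cohen et al. (2025) proved that there are at most $\varepsilon^{-3/2-o(1)}$ of them, and Pohoata (2026) showed that this exponent is sharp. We need the upper bound under the weaker ordered hypothesis, and for hyperplanes in every dimension. We prove it by building on the method of Cohen et al.

Section 2 states the algorithm, describes the holes and introduces a test problem. Section 3 determines the optimal number of points. Section 4 treats the original algorithm, including the covering of a ball by two balls. Section 5 concludes, and Appendix A contains the proof of the incidence bound.

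## 2 The algorithm and the structure of the constraint

**Assumption 1** We have $Y=[0,1]^m$. The $g_{ij}$ are continuous, and twice continuously differentiable in $y$. Their gradients and Hessians with respect to $y$ have norm at most $L>0$ on $X\times Y$.

In particular, $g(x,\cdot)$ is $L$-Lipschitz. The *violation* of $x$ is $\varphi(x):=\max_{y\in Y}g(x,y)$.

### 2.1 Adaptive discretization with smoothing

We use the algorithm of Krieg et al. (2022) with an update in every iteration, as in their implementation. The smoothed constraint function of iteration $k$ is denoted by $g^k$.

> **Algorithm 1** Input: a finite set $\dot Y_0\subset Y$. For $k=1,2,\dots$:
> 1. Compute a solution $x^k$ of $\min\{f(x)\mid x\in X,\ g^k(x,y)\le0\ \ \forall y\in\dot Y_{k-1}\}$.
> 2. Compute a global maximizer $y^k$ of $g(x^k,\cdot)$ on $Y$.
> 3. Set $\dot Y_k:=\dot Y_{k-1}\cup\{y^k\}$ if $\varphi(x^k)>0$, and $\dot Y_k:=\dot Y_{k-1}$ otherwise.

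**Assumption 2** The problems in line 1 are feasible. The $g^k$ are continuous and satisfy $|g^k-g|\le\tau_k$ on $X\times Y$, where $\tau_k$ is nonincreasing and $\tau_k=O(k^{-3})$.

Double and shifted entropic smoothing with parameters $s_k<0<t_k$ both have $\tau_k=\ln N/|s_k|+\ln(\max_ip_i)/t_k$ (Krieg et al. 2022, Lemma 2). The geometric parameter update used there is therefore admissible, and so is $g^k=g$. For $0<\delta\le1/2$ we study
$$k(\delta):=\min\{k\mid \tau_k\le\delta,\ \varphi(x^k)\le\delta\}.$$
Unless stated otherwise, constants in upper bounds depend only on $m$, $L$ and the constant in Assumption 2.

Call iteration $k$ *critical* if $\tau_k\le\delta/2$ and $\varphi(x^k)>\delta$. All but $O(\delta^{-1/3})$ iterations before $k(\delta)$ are critical, so for upper bounds it suffices to count these. They satisfy
$$g(x^k,y)\le\delta/2\qquad\text{for all }y\in\dot Y_{k-1}.\tag{3}$$
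This uses only the feasibility of $x^k$ in line 1. Our upper bounds thus hold for local solvers as well.

### 2.2 The shape of the holes

Fix $x\in X$ and $y\in Y$. For each $i$, choose an index $j$ that maximizes $g_{ij}(x,y)$, and let $\ell_i$ be the linearization of $g_{ij}(x,\cdot)$ at $y$. Then
$$\min_i\ell_i(y)=g(x,y),\qquad g(x,y')\ge\min_i\ell_i(y')-\tfrac L2\|y'-y\|^2\quad\forall y'\in Y.\tag{4}$$
For $v>0$, let $\Delta(v)$ be the largest number $2^{-l}$, $l\in\mathbb N_0$, with $Lm\Delta(v)^2\le v/2$. Divide $Y$ into cubes of side $\Delta(v)$. Within one cube, the quadratic term in (4) is at most $v/4$.

The *skeleton* $S(v)$ is the union of the $r$-dimensional faces of these cubes. The grids are nested, so $S(v)\subseteq S(\delta)$ for $v\ge\delta$.

**Lemma 1** *Let Assumption 1 hold.*

1. *Let $Q\ni y$ be a grid cube of side $\Delta(v)$, and let $(\hat y,\hat t)$ be an optimal vertex of the linear program*
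$$\max\{t\mid y'\in Q,\ t\le\ell_i(y'),\ i=1,\dots,N\}.\tag{5}$$
*Then $\hat y\in S(v)$ and $g(x,\hat y)\ge g(x,y)-v/4$.*
2. *Suppose that $y$ maximizes $g(x,\cdot)$ on $Y$ and lies in the relative interior of the face $F$ of $Y$. Then the gradients of $\ell_1,\dots,\ell_N$ along $F$ are linearly dependent.*

*Proof* At a vertex of (5), $m+1$ independent constraints are active. At least $m+1-N$ of them are bounds on coordinates of $y'$, so $\hat y\in S(v)$. Since $\hat t\ge g(x,y)$, the inequality follows from (4).

If the gradients in statement 2 were independent, some direction in $F$ would increase every $\ell_i$. By (4), a short step in that direction would increase $g(x,\cdot)$. □

### 2.3 A test problem

The decision vector is $x=(z,A,h)\in X:=Y\times[-1,1]^{r\times m}\times[-1,1]$. Let $a_1,\dots,a_r$ be the rows of $A$, and put $a_i:=-(a_1+\dots+a_r)$ for $r<i\le N$. Define
$$g_{i1}(x,y):=h+a_i\cdot(y-z)-\|y-z\|^2,\qquad g_{i2}(x,y):=\|y\|^2-C.\tag{6}$$
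The second function only makes $P_i(x)$ compact. We take $C$ so large that $g_{i2}\le g_{i1}$ on $X\times Y$. Assumption 1 holds with $L$ depending only on $m$.

If $r+1$ numbers sum to zero and their minimum is $-\mu$, each has absolute value at most $m\mu$. Hence
$$g(x,y)\le h-\|y-z\|^2-\tfrac1m\|A(y-z)\|_\infty,\qquad g(x,z)=h.\tag{7}$$
For $r=0$ the term with $A$ is zero. Thus $z$ is the unique maximizer of $g(x,\cdot)$, and $\varphi(x)=h$. The variables $z$, $A$ and $h$ give the position, orientation and depth of a single hole. The subproblems of Algorithm 1 are feasible whenever $\tau_k\le1$.

## 3 The optimal number of discretization points

Lemma 1 suggests moving the most violated point to a skeleton before adding it. This requires the bound $L$ to be known.

> **Algorithm 2** Proceed as in Algorithm 1. If $v:=\varphi(x^k)>0$, compute an optimal vertex $(\hat y^k,\hat t)$ of (5) for $x=x^k$ and $y=y^k$, and add $\hat y^k$ instead of $y^k$.

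**Theorem 1** *Let Assumption 1 hold, and let $\alpha$ be given by (2).*

1. *There is a set $\dot Y$ of $O(\delta^{-\alpha})$ points, depending only on $m,N,L,\delta$, such that $\varphi(x)\le\max_{y\in\dot Y}g(x,y)+\delta$ for all $x\in X$.*
2. *Under Assumption 2, Algorithm 2 satisfies $k(\delta)=O(\delta^{-\alpha})$.*
3. *There is $c=c(m)>0$ with the following property. Consider the test problem with $f(x)=-h$, whose optimal value is $0$. Replace $Y$ by any subset of fewer than $c\delta^{-\alpha}$ points, and $g$ by any continuous function within $\delta$ of it. Then every global solution has violation at least $2\delta$ and cost at most $-2\delta$.*

*Proof* The skeleton $S(\delta)$ consists of $O(\delta^{-m/2})$ faces of dimension $r$ and side $O(\sqrt\delta)$. A subset with mutual distances at least $\delta/(4L)$ therefore has $O(\delta^{-m/2-r/2})=O(\delta^{-\alpha})$ points.

For statement 1, let $\dot Y$ be a maximal such subset. By Lemma 1, passing from $Y$ to $S(\delta)$ lowers the maximum of $g(x,\cdot)$ by at most $\delta/4$. Passing on to $\dot Y$ costs at most another $\delta/4$.

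In a critical iteration of Algorithm 2, Lemma 1 gives $\hat y^k\in S(\delta)$ and $g(x^k,\hat y^k)\ge3\delta/4$. By (3), $\hat y^k$ has distance at least $\delta/(4L)$ from all earlier points. This proves statement 2.

For statement 3, let $x=(z,A,2\delta)$, where the rows of $A$ are the first $r$ unit vectors. By (7), $g(x,y)>-\delta$ implies $\|y-z\|^2<3\delta$ and $|y_i-z_i|<3m\delta$ for $i\le r$. Each discretization point thus excludes a set of positions $z$ of volume $O(\delta^{\alpha})$. If $c$ is small, some $z\in Y$ is not excluded. Then $x$ is feasible, and every global solution has $h\ge2\delta$. □

By statement 3, no rule for choosing the points can improve on the exponent $\alpha$.

## 4 The worst case of Algorithm 1

### 4.1 Chains

Inside a cube of side about $\sqrt\delta$, the holes look like thin neighborhoods of affine subspaces. The following notion records that each hole avoids the earlier points. It resembles the sequences that define the eluder dimension of Russo and Van Roy (2013).

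**Definition 1** An *$(r,\varepsilon)$-chain* is a finite sequence of pairs $(z_k,A_k)\in[0,1]^m\times[-1,1]^{r\times m}$ such that
$$\|A_k(z_j-z_k)\|_\infty\ge\varepsilon\qquad\text{for all }j<k.$$

Our construction uses lattice points, small integer slopes and a quadratic function that grows by a square along each subspace. These devices appear in the point–line constructions of Hunter et al. (2026) and Pohoata (2026). Here the quadratic function serves to order the points.

**Proposition 1** *For every integer $q\ge2$ there is an $(r,q^{-r-1})$-chain of length $q^{r(m+1)}$.*

*Proof* For $r=0$ take a single point. Otherwise consider all $q^{r(m+1)}$ pairs
$$(a,b)\in\{0,\dots,q^r-1\}^{m-r}\times\{0,\dots,q^{r+1}-1\}^r.$$
Arrange them in nondecreasing order of $\Phi(a,b):=\|a\|^2-2\sum_{i=1}^rq^{i-1}b_i$. Write $a=\sum_{i=1}^rq^{i-1}v_i$ with digit vectors $v_i\in\{0,\dots,q-1\}^{m-r}$. To $(a,b)$ assign the point $z=(a/q^r,b/q^{r+1})$ and the matrix $A$ with rows $(-v_i/q,e_i)$.

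Let $z'$ belong to another pair $(a',b')$. The entries of $q^{r+1}A(z'-z)$ are the integers $b_i'-b_i-v_i\cdot(a'-a)$. If they all vanish, then $a'\ne a$ and
$$\Phi(a',b')-\Phi(a,b)=\|a'\|^2-\|a\|^2-2a\cdot(a'-a)=\|a'-a\|^2>0.$$
So if $(a',b')$ precedes $(a,b)$, one of these integers is nonzero. □

For $r=1$ the length is $\varepsilon^{-(m+1)/2}$. This exponent is optimal, as we prove in Appendix A.

**Proposition 2** *For all $m\ge1$, $\eta>0$ and $0<\varepsilon\le1$, every $(1,\varepsilon)$-chain has length at most $C(m,\eta)\,\varepsilon^{-(m+1)/2-\eta}$.*

### 4.2 A lower bound

We now choose a cost that leads the algorithm through many small copies of a chain.

**Theorem 2** *Consider Algorithm 1 on the test problem (6), under Assumption 2 and with global solutions in line 1. Let $\beta$ be given by (2). There is $c=c(m)>0$ such that the following holds for all $\delta$ below a threshold depending only on $m$, $|\dot Y_0|$ and $(\tau_k)$.*

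1. *There is a cost $f_\delta\in C^\infty$ for which every run has $k(\delta)\ge c\,\delta^{-\beta}$.*
2. *There is one cost $f\in C^\infty$, independent of $\delta$, $\dot Y_0$ and the smoothing, for which every run has $k(\delta)\ge c\,\delta^{-\beta}/\ln^2(1/\delta)$.*

*Proof* 1. *Construction of the cost.* For $l\ge1$ put $\varepsilon_l:=2^{-l(r+1)}$ and $\delta_l:=\varepsilon_l^2/(8m)$. Let $\mu_l\ge0$ be numbers with sum at most $1$, and take nonoverlapping parallel slices of $Y$ of widths $\mu_l$. Slice $l$ contains
$$b_l:=\lfloor\mu_l/(4\varepsilon_l)\rfloor\,\lfloor1/(4\varepsilon_l)\rfloor^{m-1}$$
disjoint open cubes of side $4\varepsilon_l$, which we call the *blocks* of level $l$.

Take the chain of Proposition 1 with $q=2^l$. In each block, scale its points into the concentric cube of side $\varepsilon_l$ and keep its matrices. Every member $(z,A)$ gives a vector $(z,A,2\delta_l)\in X$. List these vectors as $\bar x^1,\bar x^2,\dots$, level by level, block by block, and in chain order within each block. Write $\bar z^\nu$ and $\bar A^\nu$ for the position and matrix of $\bar x^\nu$.

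Choose pairwise disjoint open balls $U_\nu$ around the $\bar x^\nu$, called *wells*. By continuity and (7), we can make a well of level $l$ so small that all $x=(z,A,h)$ and $x'$ in $U_\nu\cap X$ satisfy
$$\|z-\bar z^\nu\|_1\le\varepsilon_l^2/2,\qquad g(x',z)>\delta_l.\tag{8}$$
In particular, $z$ lies in the same block as $\bar z^\nu$.

Take $\psi_\nu\in C_c^\infty(U_\nu)$ with $0\le\psi_\nu\le1=\psi_\nu(\bar x^\nu)$. Choose $c_1>c_2>\dots>0$ with $c_\nu\|\psi_\nu\|_{C^{\nu+1}}\le2^{-\nu}$. Then $f:=-\sum_\nu c_\nu\psi_\nu$ is smooth.

2. *The run of the algorithm.* Fix $l$, and let $k_0=O(\varepsilon_l^{-2/3})$ be the first iteration with $\tau_{k_0}\le\delta_l$. Call a block of level $l$ *clean* if it contains no point of $\dot Y_{k_0-1}$. From now on we consider only iterations $k\ge k_0$.

By (8), an iterate in a well of level at most $l$ has violation greater than $\delta_l$. Its position $z$ is added to the discretization and makes the whole well infeasible. Each such well is therefore visited at most once.

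Let $U_\nu$ belong to a clean block, and suppose that $x^{k_0},\dots,x^{k-1}$ all lie in $U_1\cup\dots\cup U_{\nu-1}$. Consider $y\in\dot Y_{k-1}$.

- If $y$ is outside the block, then $\|y-\bar z^\nu\|\ge\varepsilon_l$.
- If $y$ is inside the block, it comes from an earlier well of this block. The chain property and (8) give $\|\bar A^\nu(y-\bar z^\nu)\|_\infty\ge\varepsilon_l^2/2$.

In both cases (7) yields $g(\bar x^\nu,y)\le-2\delta_l$. Hence $\bar x^\nu$ is feasible in iteration $k$. It follows that $f(x^k)\le-c_\nu$, so $x^k\in U_1\cup\dots\cup U_\nu$.

By induction, the iterates stay in the earlier wells until one of them enters $U_\nu$. This must happen, since each earlier well is visited at most once. All wells of all clean blocks are thus visited before iteration $k(\delta_l)$, and
$$k(\delta_l)\ge\big(b_l-|\dot Y_0|-k_0\big)\,\varepsilon_l^{-r(m+1)/(r+1)}.$$

3. *Choice of the slices.* Given $\delta$, choose $l$ with $\delta_{l+1}<\delta\le\delta_l$. Then $k(\delta)\ge k(\delta_l)$. For statement 1 take $\mu_l=1$ and all other widths zero. For statement 2 take $\mu_i=1/(2i^2)$ for all $i$.

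In both cases $b_l$ has order $\mu_l\varepsilon_l^{-m}$, which dominates $|\dot Y_0|+k_0$ for large $l$. The claims follow from $m+r(m+1)/(r+1)=2\beta$. □

On the same problems, Algorithm 2 needs only $O(\delta^{-\alpha})$ iterations.

### 4.3 Matching upper bounds

**Theorem 3** *Under Assumptions 1 and 2, Algorithm 1 satisfies*

1. *$k(\delta)=O(\delta^{-m})$ for every $N$,*
2. *$k(\delta)=O(\delta^{-m/2})$ for $N=1$,*
3. *$k(\delta)=O(\delta^{-(3m+1)/4-\eta})$ for $N=2$ and every $\eta>0$, with a constant that also depends on $\eta$.*

*Proof* By (3), the points $y^k$ of critical iterations have mutual distances at least $\delta/(2L)$. This gives statement 1, which is the bound of Krieg et al.

Now let $N\le2$. Fix a face $F$ of $Y$, of dimension $m'\le m$, and consider the critical iterations with $y^k$ in its relative interior. A vertex occurs at most once, so let $m'\ge1$. Divide $F$ into $O(\delta^{-m'/2})$ cubes of side $\Delta(\delta)$.

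By Lemma 1, the gradients along $F$ at $y^k$ are multiples of a single vector $a_k$. We take $a_k=0$ if $N=1$ and $\|a_k\|=1$ if $N=2$. If $j<k$ and $y^j,y^k$ lie in the same cube, then (3) and (4) give
$$\delta/2\ \ge\ g(x^k,y^j)\ \ge\ \delta-L\,|a_k\cdot(y^j-y^k)|-\delta/4.$$
Hence $|a_k\cdot(y^j-y^k)|\ge\delta/(4L)$.

For $N=1$ this is impossible, so each cube contains at most one point. For $N=2$, the points of one cube rescale to a $(1,\varepsilon)$-chain in dimension $m'$, with $\varepsilon$ of order $\sqrt\delta$. By Proposition 2 there are $O(\delta^{-(m'+1)/4-\eta})$ of them. Summing over cubes and faces completes the proof. □

### 4.4 Example: covering a ball by two balls

The objects in (6) are not convex. The same exponent arises for balls if the set to be covered has a curved boundary. In particular, it is $7/4$ for covering a ball in $\mathbb R^3$ by two balls.

**Corollary 1** *Let $m\ge2$, $Y=\{y\in\mathbb R^{m+1}\mid\|y\|\le m\}$ and $g=\min\{g_1,g_2\}$, where $g_i(x,y)=\|y-c_i(x)\|^2-\rho_i(x)^2$ with continuous $c_i,\rho_i$. Put $\beta=(3m+1)/4$. Under Assumption 2, Algorithm 1 satisfies $k(\delta)=O(\delta^{-\beta-\eta})$ for every $\eta>0$, with a constant that also depends on $\eta$ and the $c_i$. For suitable $X,c_i,\rho_i$ and global solutions in line 1, both statements of Theorem 2 hold.*

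*Proof* At an interior maximizer of $g(x,\cdot)$, the two gradients would be dependent. A step orthogonal to both would then increase $g_1$ and $g_2$. So all $y^k$ lie on the sphere $\partial Y$. Cover the sphere by finitely many smooth images of $[0,1]^m$ and apply the count from Theorem 3 to each of them.

For the lower bound, take $X$ as in Sect. 2.3 with $r=1$ and $A=a$. Let $\pi$ be the projection onto the first $m$ coordinates, and put $\zeta:=(z,\sqrt{m^2-\|z\|^2})$. Define
$$g_{1,2}(x,y):=h\pm a\cdot(\pi y-z)+\|y\|^2+2\zeta\cdot y-3m^2.$$
These functions are negative at $y=0$, so they have the required form. Their last three terms sum to $-\|y-\zeta\|^2-2(m^2-\|y\|^2)$. Hence, on $Y$,
$$g(x,y)\le h-\|y-\zeta\|^2-|a\cdot(\pi y-z)|,\qquad g(x,\zeta)=h.$$
Thus $\zeta$ is the unique maximizer, and the bound in (7) holds with $\pi y$ on its right-hand side. The proof of Theorem 2 now applies to the projections of the discretization points, with $g(x',\zeta)$ in (8). □

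## 5 Conclusion

Under Assumptions 1 and 2, the bound $O(\delta^{-m})$ of Krieg et al. cannot be improved by any choice of points once $N\ge m+1$. With fewer objects, $O(\delta^{-(m+N-1)/2})$ points suffice. For $2\le N\le m$, the most violated point does not achieve this order, but its relocation to a skeleton does. For two objects, the worst-case loss is a factor $\delta^{-(m-1)/4+o(1)}$.

The costs in Theorem 2 are nonconvex and designed against the algorithm, and the problems have no isolated minimizer. The lower bound therefore does not conflict with the small iteration numbers observed in practice.

For $3\le N\le m$ we have only placed the exponent of Algorithm 1 between $\beta$ and $m$. Determining it requires sharp bounds for chains with $r\ge2$. The first case concerns points and lines in $\mathbb R^3$, whose unordered version is studied by Maldague et al. (2025).

## A Proof of Proposition 2

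We follow the plan of Cohen et al. (2025). From them we take the rescaling of point–hyperplane pairs, the passage to a uniform subset, and the use of direction counts to find incidences at a coarse scale. The comparison of coarse and fine scales is the high–low method of Roth (1972) and Guth et al. (2019). We add a median argument and a dyadic decomposition to respect the order. Lemma 3 replaces the analysis of Lipschitz functions in Cohen et al.

The points of a $(1,\varepsilon)$-chain are $\varepsilon$-separated in $\|\cdot\|_1$, so its length is $O(\varepsilon^{-m})$. This settles $m=1$. Let $d:=m-1\ge1$ and $\gamma:=(m+1)/2$. The symbol $\lesssim$ hides constants depending only on $m$.

For triples $(a_k,b_k,\xi_k)\in\mathbb R^d\times\mathbb R\times\mathbb R^d$, put $c_k:=b_k-\xi_k\cdot a_k$ and
$$D_{jk}:=b_j-b_k-\xi_k\cdot(a_j-a_k)=c_j-c_k+(\xi_j-\xi_k)\cdot a_j.\tag{9}$$
This is the height of the point $(a_j,b_j)$ above the hyperplane through $(a_k,b_k)$ with slope $\xi_k$.

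### A.1 Two auxiliary results

The first lemma is a variant of the double large sieve of Bombieri and Iwaniec (1986).

**Lemma 2** *Consider $M$ triples in $[0,1]^{2d+1}$. Let $P(\rho)$ be the largest number of indices whose points $(a_k,b_k)$ lie in one axis-parallel cube of side $\rho$. Define $H(\rho)$ likewise for $(\xi_k,c_k)$. Put $S(\omega):=\sum_{j\le k}e^{\mathrm i\omega D_{jk}}$. Then, for $\lambda\ge1$,*
$$\int_{\lambda\le|\omega|\le2\lambda}|S(\omega)|\,d\omega\ \lesssim\ M\ln(2M)\,\lambda^\gamma\sqrt{P(1/\lambda)H(1/\lambda)}.$$
*For $\lambda=1$ the bound also holds for the integral over $|\omega|\le2$.*

*Proof* The last claim follows from $|S|\le M^2$ and $P(1),H(1)\gtrsim M$.

Repeated halving of the index range splits $\{(j,k)\mid j\le k\}$ into $O(\ln 2M)$ families of products $J\times J'$. Within each family the sets $J$ are disjoint, as are the sets $J'$. Hence $\sum\sqrt{|J||J'|}\le M$ in each family. It suffices to bound the integral for one product by a constant times $\lambda^\gamma\sqrt{PH|J||J'|}$, where $P=P(1/\lambda)$ and $H=H(1/\lambda)$.

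Fix a real even $\theta\in C_c^\infty(\mathbb R^d)$ whose Fourier transform satisfies $\hat\theta\ge1/2$ on $[0,1]^d$. Since $D_{jk}=b_j-\xi_k\cdot a_j-c_k$, we have $\sum_{J\times J'}e^{\mathrm i\omega D_{jk}}=\int F_1F_2\,d\zeta$ with
$$F_1:=\sum_{j\in J}\frac{e^{\mathrm i(\omega b_j-\zeta\cdot a_j)}}{\hat\theta(a_j)},\qquad F_2:=\sum_{k\in J'}e^{-\mathrm i\omega c_k}\,\theta(\zeta-\omega\xi_k).$$
For $|\omega|\le2\lambda$, the function $F_2$ is supported in $\|(\zeta,\omega)\|\lesssim\lambda$. Majorize this ball by a smooth cutoff at scale $\lambda$ and expand the square. The integral of $|F_1|^2$ over the ball is then
$$\lesssim\sum_{j,j'\in J}\lambda^m\big(1+\lambda\|(a_j,b_j)-(a_{j'},b_{j'})\|\big)^{-m-1}\lesssim\lambda^mP|J|.$$

Let $\kappa\ge0$ be smooth, equal to $1$ on $1\le|\omega|\le2$ and supported in $1/2\le|\omega|\le3$. Then
$$\iint\kappa(\omega/\lambda)|F_2|^2\,d\zeta\,d\omega=\sum_{k,k'\in J'}\int\kappa(\omega/\lambda)\,e^{-\mathrm i\omega(c_k-c_{k'})}\,(\theta*\theta)\big(\omega(\xi_k-\xi_{k'})\big)\,d\omega.$$
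A term vanishes unless $\|\xi_k-\xi_{k'}\|\lesssim1/\lambda$. In that case, two integrations by parts show that it is $\lesssim\lambda(1+\lambda|c_k-c_{k'}|)^{-2}$. The sum is therefore $\lesssim\lambda H|J'|$. The Cauchy–Schwarz inequality completes the proof. □

For $\sigma=(s,u)\in\mathbb N_0^2$ write $|\sigma|:=s+u$.

**Lemma 3** *Let $K>T\ge1$ be integers and $\Sigma:=\{\sigma\in\mathbb N_0^2\mid|\sigma|\le K-T\}$. For each $\sigma\in\Sigma$, let an integer $1\le v(\sigma)\le K-|\sigma|$ be given. A random walk starts at $0$ and moves from $\sigma$ to $\sigma+v(\sigma)e_1$ or $\sigma+v(\sigma)e_2$, with probability $1/2$ each, until it leaves $\Sigma$. If $p(\sigma)$ is the probability that it visits $\sigma$, then*
$$\sum_{\sigma\in\Sigma}p(\sigma)^2\le4K/\ln K.$$

*Proof* The sum is the expected number of sites of $\Sigma$ visited by both of two independent walks. Run the walks together, always moving the one with smaller $|\sigma|$, and the first one in case of a tie. The walk that reaches a common site first then waits there for the other.

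For current positions $(s,u)$ and $(s',u')$, put $x:=(s-u)-(s'-u')\in[-2K,2K]$. A move of length $v$ changes $x$ by $\pm v$ with equal probability. Every common site gives a move that starts from $x=0$.

Let $\Psi(x):=|x|\ln(2eK/|x|)$ and $\Psi(0):=0$. On the given range, $\Psi$ increases with $|x|$ and $0\le\Psi\le2K$. We claim that
$$\Psi(x+v)+\Psi(x-v)-2\Psi(x)\ge-2v.$$
By symmetry let $x\ge0$. If $v\le x$, put $t=v/x$. The left-hand side equals
$$-x\big[(1+t)\ln(1+t)+(1-t)\ln(1-t)\big]\ge-2xt^2\ge-2v.$$
If $v>x$, use $\Psi(x+v)\ge\Psi(2x)=2\Psi(x)-2x\ln2$.

So a move of length $v$ changes $\Psi$ by at least $-v$ in expectation. A move from $x=0$ increases it by $\Psi(v)\ge\ln K$. The lengths of all moves sum to at most $2K$. Taking expectations gives $2K\ge\ln K\sum_\sigma p(\sigma)^2-2K$. □

### A.2 The proof

Suppose that for some $\eta>0$ there are $(1,\varepsilon)$-chains of length at least $\varepsilon^{-\gamma-\eta}$ along a sequence $\varepsilon\to0$. We may assume that all $A_k$ are nonzero. Divide each $A_k$ by an entry of largest absolute value, which preserves the chain property. Keep a fraction $1/m$ of the members for which this entry is in the same position, and make it the last coordinate.

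Then $z_k=(a_k,b_k)$ and $A_k=(-\xi_k,1)$ with $\xi_k\in[-1,1]^d$. Fix integers $K>T\ge m$, to be chosen at the end, and put $w:=1/\lceil\varepsilon^{-1/K}\rceil$. We have
$$|D_{jk}|\ge w^K\qquad\text{for }j<k.$$
Below, $o(1)$ refers to $w\to0$ with $K$ and $T$ fixed.

**1. Cells.** Let $[\,\cdot\,]_s$ denote rounding down each coordinate to a multiple of $w^s$. For $\sigma=(s,u)$ with $|\sigma|\le K$, partition the indices into *$\sigma$-cells* according to the values of
$$[a_k]_s,\qquad[\xi_k]_u,\qquad\big[b_k-[\xi_k]_u\cdot a_k\big]_{s+u}.$$
Partition each $\sigma$-cell into *$\sigma$-subcells* according to $[\xi_k]_{u+T}$.

On a cell with values $a^0,\xi^0,b^0$, introduce the rescaled coordinates
$$w^{-s}(a_k-a^0),\qquad w^{-s-u}(b_k-\xi^0\cdot a_k-b^0),\qquad w^{-u}(\xi_k-\xi^0).$$
They lie in $[0,1)$, and the rescaling multiplies $D_{jk}$ by $w^{-|\sigma|}$. For integers $1\le v\le K-|\sigma|$, two facts hold inside the cell.

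(a) The grid cubes of side $w^v$ for the rescaled points $(a_k,b_k)$ cut out exactly the $(\sigma+ve_1)$-cells.

(b) The indices whose rescaled $(\xi_k,c_k)$ lie in one cube of side $w^v$ meet $O(1)$ of the $(\sigma+ve_2)$-cells.

Fact (a) holds because $1/w$ is an integer. For (b), return to the original coordinates. The indices share $[a_k]_s$ and take $O(1)$ values of $[\xi_k]_{u+v}$. By (9) they satisfy $|D_{jk}|\le mw^{|\sigma|+v}$. If $j$ and $k$ share the value $\xi^1=[\xi_k]_{u+v}$, then
$$(b_j-\xi^1\cdot a_j)-(b_k-\xi^1\cdot a_k)=D_{jk}+(\xi_k-\xi^1)\cdot(a_j-a_k)=O(w^{|\sigma|+v}),$$
which proves (b).

**2. A uniform subsequence.** Let $n_0\lesssim w^{-mK}$ be the number of indices, and let $R\le2(K+1)^2$ be the number of partitions into cells or subcells. Put $\Lambda:=(1+\log_2n_0)^R=w^{-o(1)}$.

By the pigeonhole principle there are numbers $S_1,\dots,S_R$ and at least $n_0/\Lambda$ indices whose class in the $i$th partition has size in $[S_i,2S_i)$ for every $i$. Keep only these indices. They meet at most $n_0/S_i$ classes of the $i$th partition. Now repeatedly delete any class of any partition $i$ with fewer than $S_i/(2R\Lambda)$ remaining indices. This removes at most $n_0/(2\Lambda)$ indices in total.

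Afterwards, the sizes of the nonempty classes of each partition differ by a factor at most $4R\Lambda$. We discard empty classes and pass to a subsequence of the values $\varepsilon$. Then there are numbers $G(\sigma)$ and $\Gamma(\sigma)$ such that

- each $\sigma$-cell has $w^{-G(\sigma)+o(1)}$ elements,
- it consists of $w^{-\Gamma(\sigma)+o(1)}$ subcells, each with $w^{-G(\sigma)+\Gamma(\sigma)+o(1)}$ elements.

There are $O(1)$ cells for $\sigma=0$. The rescaled points of a $\sigma$-cell are $w^{K-|\sigma|}$-separated in $\|\cdot\|_1$, and a cell has at most $w^{-dT}$ subcells. Therefore
$$G(0)\ge(\gamma+\eta)K,\qquad0\le G(\sigma)\le m(K-|\sigma|),\qquad0\le\Gamma(\sigma)\le mT.\tag{10}$$
For $\sigma\in\Sigma$ put $E(\sigma):=\Gamma(\sigma)-\Gamma(\sigma+Te_1)$. Each $(\sigma+Te_1)$-cell lies in a $\sigma$-cell, and both are subdivided according to $[\xi_k]_{u+T}$. Hence $E(\sigma)\ge0$.

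For fixed $u$, the sum of $E(s,u)$ over a residue class of $s$ modulo $T$ telescopes and is at most $mT$. There are at most $K$ values of $u$, so
$$\sum_{\sigma\in\Sigma}E(\sigma)^2\le m^2T^3K.\tag{11}$$

**3. Ordered incidences at a coarse scale.** Fix $\sigma\in\Sigma$ and a $\sigma$-cell with $M=w^{-G(\sigma)+o(1)}$ elements. In this step and the next we use its rescaled coordinates. Let $\chi\ge0$ be smooth, equal to $1$ on $[-1/2,1/2]$ and supported in $(-1,1)$. Define
$$I(\rho):=\rho^{-1}\sum_{j\le k}\chi(D_{jk}/\rho),$$
where the sum runs over the cell. With $\rho_0:=4mw^T$, we claim that
$$I(\rho_0)\ge M^2\,w^{E(\sigma)+o(1)}.\tag{12}$$

Call the $(\sigma+Te_1)$-cells inside our cell *groups*. Choose a median index in each group, and call an index *late* if it is at least the median of its group. At least $M/2$ indices are late.

Split each $\sigma$-subcell into *slabs* according to $[c_k]_T$. There are at most $w^{-T-\Gamma(\sigma)-o(1)}$ slabs. If $k$ and $k'$ lie in one slab and $j$ lies in the group of $k'$, then (9) and fact (a) give
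$$|D_{jk}|\le|D_{k'k}|+|D_{jk}-D_{k'k}|\le2mw^T=\rho_0/2.$$

List the late indices of one slab as $k_1,\dots,k_q$, in nondecreasing order of the medians of their groups. The slab meets each group within a single $(\sigma+Te_1)$-subcell. The groups containing $k_1,\dots,k_i$ therefore have at least $i\,w^{-\Gamma(\sigma+Te_1)+o(1)}$ elements in total.

The medians of these groups are all at most $k_i$, so at least half of their elements $j$ satisfy $j\le k_i$. Summing over $i$, the slab contributes at least $q^2w^{-\Gamma(\sigma+Te_1)+o(1)}$ pairs $j\le k$ with $|D_{jk}|\le\rho_0/2$. By the Cauchy–Schwarz inequality, the sum of $q^2$ over all slabs is at least $M^2w^{T+\Gamma(\sigma)+o(1)}$. This proves (12).

**4. Comparison with the finest scale.** Put $V:=K-|\sigma|\ge T$. By the chain property, only the pairs $j=k$ contribute to $I(w^V)$. Thus $I(w^V)=Mw^{-V}$. Fourier inversion gives $I(\rho)=\frac1{2\pi}\int\hat\chi(\rho\omega)S(\omega)\,d\omega$, and so
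$$I(\rho_0)\lesssim Mw^{-V}+\int\min\big\{w^T|\omega|,\ 1,\ (w^V|\omega|)^{-m-1}\big\}\,|S(\omega)|\,d\omega.\tag{13}$$
Split the integral dyadically and apply Lemma 2. Write
$$\bar G_v:=\tfrac12G(\sigma+ve_1)+\tfrac12G(\sigma+ve_2).$$
Facts (a) and (b) give $\sqrt{P(w^v)H(w^v)}\le w^{-\bar G_v-o(1)}$ for $1\le v\le V$.

If $w^{-(v-1)}\le\lambda\le w^{-v}$, then $P(1/\lambda)\le w^{-m}P(w^v)$, and likewise for $H$. The weight in (13) is $\lesssim w^{(T-v)_+}$ in this range. These values of $\lambda$ therefore contribute at most
$$M\,w^{-\bar G_v-\gamma v-m+(T-v)_+-o(1)}.$$
The bound for $v=V$ also covers the term $Mw^{-V}$, because $\gamma\ge1$. It covers all $\lambda>w^{-V}$ as well, because their bounds form a geometric series for $\gamma<m+1$.

Compare this with (12). Since $T\ge m$, we have $m-(T-v)_+\le mv/T$. Hence for every $\sigma\in\Sigma$ there is an integer $v=v(\sigma)\in[1,K-|\sigma|]$ with
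$$G(\sigma)\le\tfrac12G(\sigma+ve_1)+\tfrac12G(\sigma+ve_2)+\Big(\gamma+\frac mT\Big)v+E(\sigma).\tag{14}$$

**5. Averaging along the walk.** Apply (14) along the random walk of Lemma 3 and take expectations. The step lengths sum to at most $K$. At the final site, $G\le mT$ by (10). Lemma 3, (11) and the Cauchy–Schwarz inequality give
$$\sum_{\sigma\in\Sigma}p(\sigma)E(\sigma)\le\frac{2mT^{3/2}K}{\sqrt{\ln K}}.$$
Together with (10), this yields
$$\gamma+\eta\ \le\ \frac{G(0)}K\ \le\ \gamma+\frac mT+\frac{mT}K+\frac{2mT^{3/2}}{\sqrt{\ln K}}.$$
Choosing first $T$ and then $K$ large gives a contradiction. □

## References

Blankenship JW, Falk JE (1976) Infinitely constrained optimization problems. J Optim Theory Appl 19(2):261–281

Bombieri E, Iwaniec H (1986) On the order of $\zeta(\frac12+it)$. Ann Scuola Norm Sup Pisa Cl Sci 13(3):449–472

Cohen A, Pohoata C, Zakharov D (2025) Lower bounds for incidences. Invent Math 240. arXiv:2409.07658

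Guth L, Solomon N, Wang H (2019) Incidence estimates for well spaced tubes. Geom Funct Anal 29:1844–1863

Hunter Z, Pohoata C, Verstraete J, Zhang S (2026) Large point-line matchings and small Nikodym sets. arXiv:2601.19879

Krieg H, Seidel T, Schwientek J, Küfer KH (2022) Solving continuous set covering problems by means of semi-infinite optimization. Math Methods Oper Res 96:39–82

Maldague D, Wang H, Zakharov D (2025) Heilbronn's triangle problem in three dimensions. arXiv preprint

Mitsos A, Tsoukalas A (2015) Global optimization of generalized semi-infinite programs via restriction of the right hand side. J Global Optim 61(1):1–17

Mutapcic A, Boyd S (2009) Cutting-set methods for robust convex optimization with pessimizing oracles. Optim Methods Softw 24(3):381–406

Pohoata C (2026) The sharp exponent for the minimal distance problem. arXiv:2607.20422

Roth KF (1972) On a problem of Heilbronn, II. Proc London Math Soc 25:193–212

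Russo D, Van Roy B (2013) Eluder dimension and the sample complexity of optimistic exploration. Adv Neural Inf Process Syst 26

Seidel T, Küfer KH (2020) An adaptive discretization method solving semi-infinite optimization problems with quadratic rate of convergence. Optimization. https://doi.org/10.1080/02331934.2020.1804566

Still G (2001) Discretization in semi-infinite programming: the rate of convergence. Math Program 91(1):53–69

Turan EM, Jäschke J, Kannan R (2023) Bounding-focused discretization methods for the global optimization of nonconvex semi-infinite programs. arXiv:2303.00219
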